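# Convergence of the Whole Proximal Sequence for Quasimonotone Equilibrium Problems: Flat Faces and Rough Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact proximal method with proximal distances for a continuous quasimonotone equilibrium problem in $\mathbb R^n$ that has a nontrivial solution. Under the usual conditions on the parameters and errors, we ask whether the whole sequence converges. On strictly convex sets it does, for every distance in the Auslender–Teboulle class $\mathcal F_+(\bar C)$. If the boundary contains a two-dimensional disc, convergence fails on some problem for every distance whose induced distance is Euclidean or has a zone coercive Bregman kernel. This covers the standard entropic, $\varphi$-divergence and second order homogeneous distances. Nevertheless, every convex set with nonempty interior and boundary carries a distance in $\mathcal F_+(\bar C)$ for which the whole sequence converges on all such problems. The gradient of its kernel maps the boundary to a set containing no nonconstant rectifiable curve.

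**Keywords:** Equilibrium problems; quasimonotonicity; proximal distance; convergence of iterates; rectifiable curves.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\bar C\times\bar C\to\mathbb R$. The equilibrium problem asks for $x\in\bar C$ with

$$f(x,y)\ge 0\quad\forall y\in\bar C. \tag{1.1}$$

We write $S$ for its solution set. Variational inequalities are the case $f(x,y)=\langle T(x),y-x\rangle$.

Interior proximal methods for quasimonotone variational inequalities were studied by Brito et al. [7] and Langenberg [12]. For quasimonotone bifunctions, Mallma Ramirez, Papa Quiroz and Oliveira [15] proposed the iteration

$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad g^k\in\partial_2f(x^k,x^k), \tag{1.2}$$

where $d$ is a proximal distance and $e^k$ is an error. Their key hypothesis is that the set of *nontrivial solutions*

$$S^*=\{x\in S:\ f(x,w)>0\ \ \forall w\in C\}$$

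is nonempty. They obtain convergence of the whole sequence provided that one cluster point (their Theorem 4.1) or every cluster point (their Theorem 4.2) lies in $S^*$. This proviso concerns the sequence rather than the data, and it fails in simple cases. For $T(x)=(x-1)^2$ on $C=(0,\infty)$ we have $S^*=\{0\}$, but exact entropic iterates with $\lambda_k=1$ and $x^0>1$ tend to $1$.

Other work reaches full convergence by restricting the problem or changing the method. Liu and Yang [14] analyze a projection method when $T$ has finitely many zeros that are not dual (Minty) solutions. Ye and He [21] and Lei and He [13] need only a dual solution, but add projection steps. For minimization, Chen, Fan and So [8] prove convergence of Bregman iterates for separable kernels and subanalytic objectives, and Bolte and Pauwels [6] build a kernel for which mirror descent does not converge. Pauwels [18] shows that Bregman's boundary conditions for a Legendre kernel on a compact set force the set to be a polytope.

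We ask whether $S^*\ne\emptyset$ is by itself enough for (1.2) to converge, and whether the choice of $d$ matters. We assume that $f$ is continuous, whereas [15] assumes upper semicontinuity in the first variable; Remark 6.1 shows that some strengthening is necessary. Under the error conditions of [15], our contributions are the following.

1. For distances in $\mathcal F_+(\bar C)$ or of Bregman type, a nonconvergent sequence accumulates only on a convex subset of the boundary (Theorem 4.1). So the proviso is superfluous on strictly convex sets. For a slightly smaller class of distances, it is superfluous whenever the boundary contains no two-dimensional disc (Theorem 4.2).
2. If the boundary contains such a disc, every distance whose induced distance is Euclidean or has a zone coercive Bregman kernel fails on some problem (Theorem 5.1).
3. Every $C\neq\mathbb R^n$ carries a distance in $\mathcal F_+(\bar C)$, independent of $f$, for which the whole sequence always converges to a solution (Theorem 6.2).

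The third result is the main one. On a cube in $\mathbb R^3$, for example, no Bregman distance of the kind defined in Section 2.1 guarantees convergence, but a proximal distance does. The result is theoretical, and we make no claim that this distance is convenient for computation.

Several ideas come from elsewhere. The passage from one strict inequality to an open set of dual inequalities is familiar from existence theory [4]. Fejér monotonicity with respect to a ball is known to bound length [5, Chapter 5]. Volume preservation in dual variables is used to prove recurrence of learning dynamics in [16]. Our kernel is a lacunary series in the manner of Weierstrass.

Section 2 collects definitions and Section 3 states the method. Sections 4, 5 and 6 prove the three contributions in order.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $bd(C)$ for the boundary of $C$, and $\delta(x)$ for the distance from $x$ to $bd(C)$. The area of a planar set $B$ is $|B|$.

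**Definition 2.1** The bifunction $f$ is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$. When $f(x,x)=0$, its *diagonal subdifferential* is

$$\partial_2f(x,x)=\{g:\ f(x,y)\ge\langle g,y-x\rangle\ \ \forall y\in\bar C\}.$$

The following lemma uses Minty's parametrization of a monotone graph; see [1].

**Lemma 2.1** *Let $G:\mathbb R^2\to\mathbb R$ be strictly convex and $C^1$, let $J$ be a rotation by a right angle, and let $\tau>0$. For every Borel set $B$,*

$$|(I+\tau J\nabla G)(B)|\le|B|+\tau^2|\nabla G(B)|.$$

**Proof.** The maps $\xi=(I+\nabla G)^{-1}$ and $I-\xi=\nabla G\circ\xi$ are injective, Lipschitz, and gradients of convex functions. So almost everywhere $A=D\xi$ is symmetric and $0\preceq A\preceq I$. Diagonalizing $A$ by a rotation gives

$$\det\big(A+\tau J(I-A)\big)=\det A+\tau^2\det(I-A).$$

Integrate over $\xi^{-1}(B)$ and apply the area formula. ■

### 2.1 Proximal Distances

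We follow [2] and keep the labels of [15].

**Definition 2.2** A *proximal distance* is a function $d$ with values in $[0,+\infty]$ such that, for each $a\in C$, the function $d(\cdot,a)$ is lower semicontinuous, strictly convex, coercive, $C^1$ on $C$ and zero at $a$. Its domain lies in $\bar C$, and its subdifferential has domain $C$.

**Definition 2.3** We write $(d,H)\in\mathcal F(\bar C)$ if $d$ is a proximal distance and the *induced distance* $H:\bar C\times C\to[0,\infty)$ has these properties: $H(a,a)=0$, each $H(c,\cdot)$ has bounded level sets, and

$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)\qquad\forall a,b\in C,\ c\in\bar C \tag{2.1}$$

holds with $\gamma=0$. The pair is *strict* if (2.1) holds with some $\gamma>0$.

The class $\mathcal F_+(\bar C)$ adds two conditions, for $y\in\bar C$ and bounded $\{y^k\}\subset C$:

**(Ivi)** $H(y,y^k)\to0$ implies $y^k\to y$.

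**(Ivii)** $y^k\to y$ implies $H(y,y^k)\to0$.

We also refer to the following conditions.

**(Iviii)** $H(\bar y,y^k)\to\infty$ whenever $y^k\to y$ and $y,\bar y$ are distinct points of $bd(C)$.

**(Iix)** For each $c\in\bar C$ there is $M$ with $|c-a|\le M(1+H(c,a))$ for all $a\in C$.

**Definition 2.4** A pair $(d,H)\in\mathcal F(\bar C)$ is of *Bregman type* if

$$H(c,a)=D_h(c,a):=h(c)-h(a)-\langle\nabla h(a),c-a\rangle,$$

where the *kernel* $h$ is continuous and strictly convex on $\bar C$ and $C^1$ on $C$. The kernel is *zone coercive* if $\nabla h(C)=\mathbb R^n$. If also $d=H$, we call $d$ a *Bregman distance*.

The kernel of a Bregman distance on a bounded set is zone coercive. Indeed, a maximizer of $\langle p,\cdot\rangle-h$ on $\bar C$ is a point where $h$ has a subgradient, so it lies in $C$. The $\varphi$-divergences of [2] have a multiple of the entropy as kernel. For the second order homogeneous distances of [2], $H$ is a multiple of $|c-a|^2$.

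We use two facts about pairs of Bregman type. First, $H(c,a)\ge h(c)+h(a)-2h(\frac{c+a}2)$. Hence, for bounded sequences (compare [20]),

$$H(c^j,a^j)\to0\ \Longrightarrow\ c^j-a^j\to0. \tag{2.2}$$

Second, by the three-point identity, (2.1) is equivalent to

$$\langle\nabla_1d(b,a)-\nabla h(b)+\nabla h(a),\,c-b\rangle\le(1-\gamma)H(b,a)\qquad\forall c\in\bar C. \tag{2.3}$$

## 3 The Inexact Proximal Method

We impose the following assumptions.

**Assumption A1.** $f$ is continuous on $\bar C\times\bar C$.

**Assumption A2.** $f(x,\cdot)$ is convex and $f(x,x)=0$ for all $x\in\bar C$.

**Assumption A3.** $f$ is quasimonotone.

**Assumption A4.** $S^*\ne\emptyset$.

By A2, $S^*\subset bd(C)$. By A3, $f(x,x^*)\le0$ for all $x\in C$ and $x^*\in S^*$.

**Inexact Algorithm**

**Initialization:** Choose $(d,H)\in\mathcal F(\bar C)$, $x^0\in C$ and parameters $\lambda_k>0$.

**Main Steps:** For $k=1,2,\dots$, find $x^k\in C$ and $g^k$ satisfying (1.2).

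We do not stop the iteration. Put $\epsilon_k=|e^k|/\lambda_k$. The sequence is *admissible* if

$$\sum_k1/\lambda_k=\infty,\qquad\sum_k\epsilon_k<\infty, \tag{3.1}$$

and either $\sum_k|\langle e^k,x^k\rangle|/\lambda_k<\infty$ or (Iix) holds. These are the error conditions of [15], which go back to [9, 11]. The existence of the iterates is assumed in [15], but here it is automatic.

**Proposition 3.1** *Assume A1–A4 and $(d,H)\in\mathcal F(\bar C)$. For each $a\in C$ and $\lambda>0$ there is $b\in C$ with $0\in\partial_2f(b,b)+\lambda\nabla_1d(b,a)$.*

**Proof.** Fix $x^*\in S^*$. The set $L=\{x\in C:H(x^*,x)\le H(x^*,a)\}$ is bounded and contains $a$. Choose $R>\lambda^{-1}\sup_{x\in L}f(x,a)\ge0$.

On the compact convex set $D=\{y:d(y,a)\le R\}$, the function $f(x,y)+\lambda d(y,a)-\lambda d(x,a)$ is upper semicontinuous in $x$, convex in $y$ and zero on the diagonal. By Ky Fan's inequality [10], it is nonnegative for some $x=b\in D$ and all $y\in D$. So $b$ minimizes $f(b,\cdot)+\lambda d(\cdot,a)$ on $D$.

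Slater's condition holds at $a$. The multiplier and sum rules [19, Theorems 28.2 and 23.8] give $b\in C$ and

$$g+(\lambda+\mu)\nabla_1d(b,a)=0,\qquad g\in\partial_2f(b,b),\quad\mu\ge0,\quad\mu\,(d(b,a)-R)=0.$$

Since $\langle g,x^*-b\rangle\le f(b,x^*)\le0$, inequality (2.1) gives $b\in L$. Taking $y=a$ above yields $\lambda d(b,a)\le f(b,a)<\lambda R$, so $\mu=0$. ■

## 4 Convergence Results

In this section A1–A4 hold, $x^*\in S^*$ is fixed, $\{x^k\}$ is admissible, and $Acc(x^k)$ is its set of cluster points. From (1.2) and (2.1), for every $c\in\bar C$,

$$H(c,x^k)+\gamma H(x^k,x^{k-1})\le H(c,x^{k-1})+\frac{\langle g^k,c-x^k\rangle}{\lambda_k}+\frac{\langle e^k,x^k-c\rangle}{\lambda_k}. \tag{4.1}$$

Put $\alpha_k=\langle g^k,x^k-x^*\rangle/\lambda_k$, which is nonnegative because $f(x^k,x^*)\le0$. Part (a) below is essentially in [15].

**Proposition 4.1**

*(a) The sequence $\{x^k\}$ is bounded, $H(x^*,x^k)$ converges, and $\sum\alpha_k<\infty$. If the pair is strict and of Bregman type, then $x^k-x^{k-1}\to0$.*

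*(b) If $\{x^k\}$ converges, its limit belongs to $S$.*

**Proof.** (a) Take $c=x^*$ in (4.1) and write $H_k=H(x^*,x^k)$. Either the last term is summable, or (Iix) gives $(1-M\epsilon_k)(1+H_k)\le1+H_{k-1}$. In both cases $H_k$ is bounded, and hence so is $x^k$. The last term of (4.1) is then summable in both cases. It follows that $H_k$ converges and that $\sum(\alpha_k+\gamma H(x^k,x^{k-1}))<\infty$. The last claim follows from (2.2).

(b) Let $x^k\to\bar x$ and suppose $f(\bar x,c)<0$. Since $\langle g^k,c-x^k\rangle\le f(x^k,c)$, (4.1) and (3.1) give $H(c,x^k)\to-\infty$, which is impossible. ■

Define $Z=\{w\in\bar C:f(x^*,w)=0\}$. This is the set of minimizers of $f(x^*,\cdot)$. It is therefore a convex subset of $bd(C)$ containing $x^*$.

**Theorem 4.1** *Assume A1–A4, and let $(d,H)$ belong to $\mathcal F_+(\bar C)$ or be of Bregman type. For every admissible sequence, either $\{x^k\}$ converges to a point of $S$, or $Acc(x^k)\subset Z$.*

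**Proof.** Suppose that $\bar x\in Acc(x^k)\setminus Z$ and that $x^k\not\to\bar x$. Choose $R$ with $\{x^k\}\subset B(x^*,R)$. Since $f(x^*,\bar x)>0$, there is $r\in(0,R)$ such that infinitely many iterates lie outside $B(\bar x,r)$ and

$$f(z,x)>0\qquad\forall z\in\bar C\cap B(x^*,r),\ \ x\in\bar C\cap B(\bar x,r).$$

Let $x^k\in B(\bar x,r)$ and $y\in\bar C\cap B(x^*,R)$. Put $\theta=r/R$ and $z=x^*+\theta(y-x^*)$. By A3,

$$0\ge f(x^k,z)\ge\langle g^k,z-x^k\rangle=\theta\langle g^k,y-x^k\rangle-(1-\theta)\lambda_k\alpha_k.$$

So (4.1) gives

$$H(y,x^k)\le H(y,x^{k-1})+\beta_k,\qquad\beta_k=\alpha_k/\theta+2R\epsilon_k. \tag{4.2}$$

The sequence $\beta_k$ is summable and does not depend on $y$.

Take $x^{k_j}\to\bar x$, and let $m_j$ be the last index before $k_j$ with $x^{m_j}\notin B(\bar x,r)$. Then $m_j\to\infty$, and we may assume $x^{m_j}\to a\ne\bar x$. Summing (4.2) gives

$$H(y,x^{k_j})\le H(y,x^{m_j})+\sum_{k>m_j}\beta_k.$$

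For a pair in $\mathcal F_+(\bar C)$, take $y=a$ and use (Ivii) and (Ivi). For a pair of Bregman type, take $y=x^{m_j}$ and use (2.2). Either way $x^{k_j}\to a$, a contradiction. Proposition 4.1(b) completes the proof. ■

**Theorem 4.2** *Assume A1–A4. Every admissible sequence converges to a point of $S$ in each of the following cases:*

*(i) $bd(C)$ contains no segment, and $(d,H)$ belongs to $\mathcal F_+(\bar C)$ or is of Bregman type;*

*(ii) $(d,H)$ is of Bregman type and satisfies (Iviii);*

*(iii) $bd(C)$ contains no two-dimensional disc, and $(d,H)\in\mathcal F_+(\bar C)$ is strict and of Bregman type.*

**Proof.** By Theorem 4.1 we may assume $Acc(x^k)\subset Z$, and it suffices to show that $Acc(x^k)$ is a single point. In case (i), $Z=\{x^*\}$. In case (ii), boundedness of $H(x^*,x^k)$ excludes every boundary cluster point other than $x^*$.

In case (iii), $Z$ lies on a line $x^*+\mathbb Rw$. Let $\eta(s)=h(x^*+sw)$ on the interval where $x^*+sw\in\bar C$, and let $E=\lim H(x^*,x^k)$. Suppose that a subsequence tends to $c=x^*+tw$ with $t\ne0$. Along it $H(c,x^k)\to0$ by (Ivii), so

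$$0\le H(x^*+sw,x^k)=\eta(s)-\eta(t)-\langle\nabla h(x^k),w\rangle(s-t)+o(1).$$

Taking $s=0$ shows that $\langle\nabla h(x^k),w\rangle$ converges along the subsequence. In the limit, $\eta$ has a supporting line at $t$ that passes through the point $(0,\eta(0)-E)$. By strict convexity, this can happen for at most one $t>0$ and one $t<0$.

Thus $Acc(x^k)$ is finite. It is also connected, because the sequence is bounded and $x^k-x^{k-1}\to0$. Hence it is a single point. ■

## 5 Flat Boundary Case

Convergence can fail even for a polynomial operator with uniquely determined iterates.

**Example 5.1** Let $C=\mathbb R^2\times(0,\infty)$ and $d=H=D_h$, where $h(x)=\frac12(x_1^2+x_2^2)+x_3\log x_3$. Put $u(x)=x_1^2+x_2^2-1$ and

$$T(x)=u(x)^2\,(-x_2,\,x_1,\,1).$$

This is a nonnegative scalar function times a monotone operator, so it is quasimonotone. Also $0\in S^*$.

Take $\lambda_k=1$, $e^k=0$ and any $x^0$ with $u(x^0)>0$. The numbers $u_k=u(x^k)$ satisfy

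$$1+u_{k-1}=(1+u_k)(1+u_k^4).$$

The right side is at most $1$ for $u_k\in[-1,0]$ and increasing for $u_k>0$. So the iterates are unique and $u_k\downarrow0$. Since $1/u_k-1/u_{k-1}\le(1+u_0)u_k^2$, we have $\sum u_k^2=\infty$.

Step $k$ turns $(x_1,x_2)$ through the angle $\arctan u_k^2$, always in the same direction, and multiplies $x_3$ by $e^{-u_k^2}$. Hence $Acc(x^k)$ is the whole unit circle in $bd(C)$.

We now show that this failure does not depend on the particular set or kernel. Suppose that $bd(C)$ contains a two-dimensional disc. After a translation it is $\Delta=P\cap B(0,R)$, where $P$ is a plane through $0$.

Separating $\Delta$ from $C$ gives a unit vector $\nu\perp P$ with $\langle\nu,x\rangle>0$ on $C$. Let $\Pi$ be the orthogonal projection onto $P$ and $Q=I-\Pi$. Let $J$ rotate $P$ by a right angle and vanish on $P^\perp$. Put

$$V(x)=\nu+Jx,\qquad f_0(x,y)=\langle V(x),y-x\rangle.$$

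The monotone bifunction $f_0$ satisfies A1–A4 with $x^*=0$.

Call a bounded sequence in $C$ *circling* if it has the following three properties.

- It satisfies
$$\tau_kV(x^k)+\nabla_1d(x^k,x^{k-1})=e^k, \tag{5.1}$$
with $0<\tau_k\to0$, $\sum\tau_k=\infty$ and $\sum|e^k|<\infty$.
- $\inf_k|\Pi x^k|>0$.
- Its terms are distinct, and none of them is a cluster point.

**Proposition 5.1** *If $(d,H)\in\mathcal F(\bar C)$ and $H(c,a)=\frac12|c-a|^2$, there is a circling sequence with $e^k=0$.*

**Proof.** Let $\eta>0$ be small and $\tau_k=\eta/k$. Choose $x^0\in C$ with $|x^0|\le R/2$, $|\Pi x^0|\ge R/3$ and $|Qx^0|\le\eta$. Solve (5.1) with $e^k=0$ by Proposition 3.1. By (4.1) with $c=0$, the norms $|x^k|$ decrease strictly. This gives boundedness and the third property.

Put $v^k=x^k-x^{k-1}$ and $q^k=\nabla_1d(x^k,x^{k-1})-v^k$. By (5.1) and (2.3),

$$v^k+q^k=-\tau_kV(x^k),\qquad\langle q^k,c-x^k\rangle\le\tfrac12|v^k|^2\quad\forall c\in\bar C. \tag{5.2}$$

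The choice $c=x^{k-1}$ gives $|v^k|\le2(1+R)\tau_k$. Maximizing over $c\in\Delta$ and using $|\Pi x^k|\le R/2$ gives

$$\tfrac R2|\Pi q^k|\le\tfrac12|v^k|^2+\langle q^k,Qx^k\rangle.$$

Since $Qq^k=-Qv^k-\tau_k\nu$,

$$\langle q^k,Qx^k\rangle\le-\langle Qv^k,Qx^k\rangle\le\tfrac12|Qx^{k-1}|^2-\tfrac12|Qx^k|^2.$$

Summing these inequalities shows that $\sum|\Pi q^k|=O(\eta^2)$.

Finally, (5.2) gives $(I+\tau_kJ)\Pi x^k=\Pi x^{k-1}-\Pi q^k$. Therefore

$$|\Pi x^k|\ge|\Pi x^{k-1}|-|\Pi q^k|-R\tau_k^2/4.$$

For small $\eta$ it follows that $|\Pi x^k|\ge R/4$ for all $k$. ■

**Proposition 5.2** *Let $(d,H)$ be of Bregman type with a zone coercive kernel $h$, and let $\varepsilon>0$. There is a circling sequence with $\sum|e^k|\le\varepsilon$, and with $e^k=0$ if $d=H$.*

**Proof.** Extend $h$ by $+\infty$ outside $\bar C$. Its conjugate $h^*$ is finite, $C^1$ and strictly convex, with $\nabla h^*=(\nabla h)^{-1}$. By zone coercivity and strict convexity, $h$ has no subgradient on $bd(C)$. Hence $(D_h,D_h)\in\mathcal F(\bar C)$.

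For $t\ge0$ and $\xi\in P$, put $G_t(\xi)=h^*(\xi-t\nu)$. With $M_0=\max_\Delta h$,

$$G_t(\xi)\ge R|\xi|-M_0,\qquad G_t(0)\le h^*(0). \tag{5.3}$$

*Step 1: the planar dynamics.* Given steps $\tau_k$ and $\xi^0\in P$, let $x^0=\nabla h^*(\xi^0)$ and solve

$$\nabla h(x^k)+\tau_kV(x^k)=\nabla h(x^{k-1}).$$

A solution exists by Proposition 3.1 and is unique by strict monotonicity. With $t_k=\tau_1+\dots+\tau_k$, we have $\nabla h(x^k)=\xi^k-t_k\nu$ for some $\xi^k\in P$. Moreover,

$$\Pi x^k=\nabla G_{t_k}(\xi^k),\qquad\xi^{k-1}=(I+\tau_kJ\nabla G_{t_k})(\xi^k).$$

The last map is a continuous bijection of $P$, hence a homeomorphism. By (4.1), the quantity $G_{t_k}(\xi^k)=H(0,x^k)-h(0)$ is nonincreasing.

Let $E=h^*(0)+1$ and $W=P\cap B(0,(E+M_0)/R)$. Fix a closed disc $U\subset P$ with $|U|>|W|+1$. By (5.3) and boundedness of level sets, there is $M_1$, independent of the steps, such that

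$$|x^k|\le M_1,\qquad|\xi^k|\le M_1\qquad\text{whenever }\xi^0\in U.$$

*Step 2: choice of the steps.* Divide each time interval $[j-1,j]$ into $N_j$ equal steps. Then $\sum\tau_k^2=\sum1/N_j$, and we require $\pi M_1^2\sum1/N_j\le1$. Define

$$e^k=\nabla_1d(x^k,x^{k-1})-\nabla h(x^k)+\nabla h(x^{k-1}),$$

so that (5.1) holds. By (2.3),

$$\delta(x^k)|e^k|\le H(x^k,x^{k-1})\le(1+M_1)\tau_k|x^k-x^{k-1}|.$$

While $t_k\le j$, the gradients $\nabla h(x^k)$ lie in a compact set that does not depend on the steps or on $\xi^0\in U$. On that set $\nabla h^*$ is uniformly continuous and has compact image in $C$. So the sum of $|e^k|$ over the $j$-th block is at most $\varepsilon2^{-j}$ once $N_j$ is large. Fix such $N_j$.

*Step 3: the area argument.* The Borel sets

$$B_k=\{\xi^0\in U:G_{t_k}(\xi^k)<E\}$$

increase with $k$. By (5.3), the first $k$ steps carry $B_k$ into $W$. Apply Lemma 2.1 to each of these steps, noting that the gradients involved have norm at most $M_1$. This gives

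$$|B_k|\le|W|+\pi M_1^2\sum_j\tau_j^2\le|W|+1<|U|.$$

Hence some $\xi^0\in U$ lies in no $B_k$. For this starting point, convexity and (5.3) give

$$1\le G_{t_k}(\xi^k)-G_{t_k}(0)\le\langle\Pi x^k,\xi^k\rangle\le M_1|\Pi x^k|.$$

Finally, $\langle\nabla h(x^k),\nu\rangle=-t_k$ decreases strictly to $-\infty$. So the terms are distinct and there is no cluster point in $C$. ■

**Theorem 5.1** *Suppose that $bd(C)$ contains a two-dimensional disc. Let $(d,H)\in\mathcal F(\bar C)$ satisfy one of the following:*

*(i) $H(c,a)$ is a positive multiple of $|c-a|^2$;*

*(ii) $(d,H)$ is of Bregman type with a zone coercive kernel.*

*Then there is a continuous $T$ such that $f(x,y)=\langle T(x),y-x\rangle$ satisfies A1–A4 and has a nonconvergent admissible sequence with $\lambda_k=1$. The errors can be taken to be zero in case (i), and in case (ii) when $d=H$. Otherwise $\sum|e^k|$ can be made arbitrarily small.*

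**Proof.** In case (i), rescale so that the multiple is $\frac12$. Take a circling sequence from Proposition 5.1 or 5.2. It is admissible for $f_0$ with parameters $1/\tau_k$.

If it converged to $\bar x$, Proposition 4.1(b) would give, for all $w\in\Delta$,

$$0\le f_0(\bar x,w)=-\langle\nu,\bar x\rangle+\langle J\bar x,w\rangle\le\langle J\bar x,w\rangle.$$

Then $\Pi\bar x=0$, contrary to the second property. So the sequence does not converge.

Define $\phi(x^k)=\tau_k$ for $k\ge1$, $\phi=0$ on $Acc(x^k)$, and $\phi(0)=1$. The three properties make $\phi$ well defined and continuous on this closed set. By Tietze's theorem it has a continuous nonnegative extension.

Put $T=\phi V$. Then $f(x,y)=\phi(x)f_0(x,y)$ is quasimonotone, $0\in S^*$, and (5.1) is (1.2) with $\lambda_k=1$. ■

## 6 Rough Distance Case

Theorem 4.1 pushes any nonconvergence to the boundary. We show that it also requires a path of finite length in the variable $\nabla h(x)$. We then build a kernel for which the boundary contains no such path.

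**Definition 6.1** A function $h\in C^1(\mathbb R^n)$ is *rough on $bd(C)$* if every Lipschitz map $[0,1]\to\nabla h(bd(C))$ is constant.

**Theorem 6.1** *Assume A1–A4. Let $(d,H)$ be strict and of Bregman type, with a kernel $h\in C^1(\mathbb R^n)$ that is rough on $bd(C)$. Then every admissible sequence converges to a point of $S$.*

**Proof.** By Proposition 4.1(b) it suffices to prove convergence. Suppose it fails. By Theorem 4.1, $Acc(x^k)\subset bd(C)$. Fix $\bar x\in Acc(x^k)$ and write $p^k=\nabla h(x^k)$.

Suppose first that $f(y,\bar x)\le0$ for all $y\in C$. Then (4.1) shows that $H(\bar x,x^k)$ converges. Its limit is $0$, since $\nabla h$ is continuous at $\bar x$. So $x^k\to\bar x$ by (2.2), which we have excluded.

Thus $f(y,\bar x)>0$ for some $y\in C$. Choose $r>0$ so small that $B(y,r)\subset C$, infinitely many iterates lie outside $B(\bar x,r)$, and

$$f(z,x)>0\qquad\forall z\in B(y,r),\ \ x\in\bar C\cap B(\bar x,r).$$

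Let $x^k\in B(\bar x,r)$ and $z\in B(y,r)$. By A3, $\langle g^k,z-x^k\rangle\le0$. So (4.1) gives, for a constant $M$,

$$M\epsilon_k\ge H(z,x^k)-H(z,x^{k-1})=H(y,x^k)-H(y,x^{k-1})-\langle p^k-p^{k-1},z-y\rangle.$$

Maximizing over $z$ yields

$$r\,|p^k-p^{k-1}|\le H(y,x^{k-1})-H(y,x^k)+M\epsilon_k. \tag{6.1}$$

Take $m_j\to\infty$ with $x^{m_j}\to\bar x$. Let $n_j$ be the largest index such that $x^{m_j},\dots,x^{n_j}$ all lie in $B(\bar x,r)$. Since $x^k-x^{k-1}\to0$, we may assume that $x^{n_j}\to x'$ with $|x'-\bar x|=r$.

The numbers $H(y,x^k)$ are bounded, because $h\in C^1(\mathbb R^n)$. By (6.1), the polygons with vertices $p^{m_j},\dots,p^{n_j}$ therefore have uniformly bounded length. Parametrize them on $[0,1]$ with constant speed. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz curve joining $\nabla h(\bar x)$ to $\nabla h(x')$.

The edge lengths tend to zero, so this curve lies in $\nabla h(Acc(x^k))\subset\nabla h(bd(C))$. Its endpoints differ, by strict convexity of $h$ on $\bar C$. This contradicts roughness. ■

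**Proposition 6.1** *Let $0\in C\ne\mathbb R^n$, and let $\mu$ be the gauge of $C$. There is $h\in C^1(\mathbb R^n)$ that is rough on $bd(C)$, such that $h-\frac14|\cdot|^2$ is convex, $h$ is $C^\infty$ on $C$, and $h=\frac12|\cdot|^2$ on $\{\mu\le7/8\}$.*

**Proof.** *Step 1: one oscillation.* Let $\Lambda-1$ be a Lipschitz constant of $\mu$. For $N\ge4$ and a coordinate $i$, put

$$w(x)=\mu(x)-1+N^{-2}\sin(Nx_i),\qquad\psi=\rho*\max(w,0).$$

Here $\rho$ is a smooth probability density supported in $B(0,\eta)$, with $\eta=1/(4\Lambda N^2)$.

The function $w$ is $\Lambda$-Lipschitz and $w+\frac12|\cdot|^2$ is convex. Both properties pass to $\max(w,0)$ and to $\psi$. Also, $\psi$ is smooth, $\nabla\psi$ is globally Lipschitz, and $\psi=0$ on $\{\mu\le1-2N^{-2}\}$.

Let $x\in bd(C)$, so that $\mu(x)=1$. If $\sin(Nx_i)=-1$, then $w<0$ on $B(x,2\eta)$. If $\sin(Nx_i)=1$, then $w>0$ on $B(x,2\eta)$, so $\nabla\psi(x)$ is an average of $\nabla w$ over $B(x,\eta)$. At almost every $x'$ in that ball, Euler's identity gives

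$$\langle\nabla\mu(x'),x\rangle=\mu(x')+\langle\nabla\mu(x'),x-x'\rangle\ge1-2\Lambda\eta\ge\tfrac12.$$

Hence, for $x\in bd(C)$,

$$\nabla\psi(x)=0\ \text{ if }\sin(Nx_i)=-1,\qquad|\nabla\psi(x)|\ge\frac1{2|x|}-\frac1N\ \text{ if }\sin(Nx_i)=1. \tag{6.2}$$

*Step 2: the series.* Let $a_j=2^{-j^2-1}$, and let $i_j$ run cyclically through the coordinates. Put $h_0=\frac12|\cdot|^2$. Given $h_{j-1}$, let $L_{j-1}\ge1$ be a Lipschitz constant of its gradient, and choose $N_j$ with

$$a_jN_j\ge jL_{j-1}.$$

In particular $N_j\ge4$ and $N_j\to\infty$. Let $\psi_j$ be the function of Step 1 for $(N_j,i_j)$, and put $h_j=h_{j-1}+a_j\psi_j$.

The limit $h$ is $C^1$, since $\psi_j(0)=0$ and $|\nabla\psi_j|\le\Lambda$. The function $h-\frac14|\cdot|^2$ is convex, since $\sum a_j<\frac12$. The series is locally finite in $C$, and all $\psi_j$ vanish on $\{\mu\le7/8\}$.

*Step 3: roughness.* Suppose that $p:[0,1]\to\nabla h(bd(C))$ is Lipschitz and nonconstant. By strong convexity, $x(s)=(\nabla h)^{-1}(p(s))$ is a nonconstant Lipschitz curve in $bd(C)$. Let $\ell$ be its length and let $|x(s)|\le R$. Some coordinate $x_i(s)$ traverses an interval of length $\omega>0$.

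For each $j$ with $i_j=i$, there are $s_0<\dots<s_m$, with $m\ge\omega N_j/\pi-2$, at which $\sin(N_jx_i(s))$ is alternately $1$ and $-1$. By (6.2),

$$\operatorname{length}(p)\ge m\,a_j\Big(\frac1{2R}-\frac1{N_j}-2\Lambda\sum_{l>j}\frac{a_l}{a_j}\Big)-L_{j-1}\ell.$$

For large $j$, the bracket is at least $1/(4R)$ and $m\ge\omega N_j/(2\pi)$. Therefore

$$\operatorname{length}(p)\ge L_{j-1}\Big(\frac{\omega j}{8\pi R}-\ell\Big)\to\infty,$$

a contradiction. ■

Since $\nabla h$ stays finite at the boundary, $D_h$ does not keep the iterates in $C$. We add a barrier term, in the spirit of the logarithmic-quadratic distance [3].

**Proposition 6.2** *Let $C\ne\mathbb R^n$, and let $h\in C^1(\mathbb R^n)$ with $h-\frac14|\cdot|^2$ convex. There is $d$ such that $(d,D_h)\in\mathcal F_+(\bar C)$ is strict and satisfies (Iix). Moreover, $d(b,a)=D_h(b,a)$ whenever $|b-a|\le\delta(a)/2$.*

**Proof.** By [17, Theorem 2.5.1 and Proposition 2.3.2], $\bar C$ has a self-concordant barrier. Dividing it by its parameter gives a smooth convex $F$ on $C$ that tends to $+\infty$ at $bd(C)$ and satisfies

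$$\langle\nabla F(b),c-b\rangle\le1\qquad\forall b\in C,\ c\in\bar C.$$

Let $\chi(t)=\sqrt{1+\max(t-1,0)^2}-1$. This function is convex, $C^1$ and unbounded, with $0\le\chi'\le1$. Define

$$d(b,a)=D_h(b,a)+\frac{\delta(a)^2}{32}\,\chi\big(F(b)-F(a)\big)$$

for $b\in C$, and $d(b,a)=+\infty$ otherwise. Then $d$ is a proximal distance.

If $|b-a|\le\delta(a)/2$, then $c=2b-a\in\bar C$ and

$$F(b)-F(a)\le\langle\nabla F(b),c-b\rangle\le1.$$

So the added term and its gradient vanish. If $|b-a|>\delta(a)/2$, the left side of (2.3) is at most

$$\delta(a)^2/32\le|b-a|^2/8\le\tfrac12D_h(b,a).$$

Thus (2.1) holds with $\gamma=\frac12$. The bound $D_h(c,a)\ge\frac14|c-a|^2$ gives bounded level sets, (Ivi) and (Iix). Continuity of $\nabla h$ gives (Ivii). ■

**Theorem 6.2** *Let $C\ne\mathbb R^n$ be nonempty, open and convex. There is a pair $(d,H)\in\mathcal F_+(\bar C)$, depending only on $C$, with the following property. For every $f$ satisfying A1–A4, the exact iterates exist, and every sequence satisfying (1.2) and (3.1) converges to a solution of (1.1).*

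**Proof.** Translate so that $0\in C$. Take $h$ from Proposition 6.1 and $d$ from Proposition 6.2. Since (Iix) holds, (3.1) implies admissibility. Apply Proposition 3.1 and Theorem 6.1. ■

**Corollary 6.1** *Let $C\ne\mathbb R^n$, and consider the strict pairs of Bregman type in $\mathcal F_+(\bar C)$. Say that a pair always converges if all its admissible sequences converge for all $f$ satisfying A1–A4. Some such pair always converges. Every such pair always converges if and only if $bd(C)$ contains no two-dimensional disc.*

**Proof.** The first claim is given by the pair of Theorem 6.2. For the second, sufficiency is Theorem 4.2(iii). For necessity, apply Theorem 5.1(i) to the pair that Proposition 6.2 gives for $h=\frac12|\cdot|^2$. ■

**Remark 6.1** In Theorems 4.1, 4.2(i) and 6.2, continuity of $f$ cannot be weakened to upper semicontinuity in the first variable. Nor can A4 be weakened to the existence of a dual solution.

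Let $C\subset\mathbb R^3$ be the open ball of radius $10$ centered at $z=(0,0,10)$. Use the pair of Theorem 6.2, built with $z$ as origin. With $u$ as in Example 5.1, let

$$T(x)=u(x)^2(-x_2,x_1,0),\qquad x^0=(1,1,10).$$

The sequence defined by $x^k+T(x^k)=x^{k-1}$ stays in $B(z,\sqrt2)$, where $d(b,a)=\frac12|b-a|^2$. It is therefore admissible, with $\lambda_k=1$ and $e^k=0$. As in Example 5.1, it accumulates on a circle, now inside $C$.

The bifunction $f(x,y)=\langle T(x),y-x\rangle$ satisfies A1–A3. Also $f(x,0)=0$ for all $x$, so $0$ is a dual solution. Now redefine $f(0,y)=|y|$. Then A2–A4 hold and each $f(\cdot,y)$ is upper semicontinuous, while the iterates are unchanged.

## References

[1] Alberti G, Ambrosio L. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 1999; 230: 259-316.

[2] Auslender A, Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 2006; 16: 697-725.

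[3] Auslender A, Teboulle M, Ben-Tiba S. A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. 1999; 12: 31-40.

[4] Aussel D, Hadjisavvas N. On quasimonotone variational inequalities. J. Optim. Theory Appl. 2004; 121: 445-450.

[5] Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Springer. 2017.

[6] Bolte J, Pauwels E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999. 2020.

[7] Brito AS, da Cruz Neto JX, Lopes JO, Oliveira PR. Interior proximal algorithm for quasiconvex programming problems and variational inequalities with linear constraints. J. Optim. Theory Appl. 2012; 154: 217-234.

[8] Chen H, Fan J, So AMC. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536. 2026.

[9] Eckstein J. Approximate iterations in Bregman-function-based proximal algorithms. Math. Program. 1998; 83: 113-123.

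[10] Fan K. A minimax inequality and applications. In: Inequalities III. Academic Press. 1972: 103-113.

[11] Kaplan A, Tichatschke R. On inexact generalized proximal methods with a weakened error tolerance criterion. Optimization. 2004; 53: 3-17.

[12] Langenberg N. An interior proximal method for a class of quasimonotone variational inequalities. J. Optim. Theory Appl. 2012; 155: 902-922.

[13] Lei M, He Y. A hybrid projection-proximal point algorithm for solving nonmonotone variational inequality problems. Optimization Online. 2020.

[14] Liu H, Yang J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. 2020; 77: 491-508.

[15] Mallma Ramirez L, Papa Quiroz EA, Oliveira PR. An inexact proximal method with proximal distances for quasimonotone equilibrium problems. Preprint.

[16] Mertikopoulos P, Papadimitriou C, Piliouras G. Cycles in adversarial regularized learning. Proc. 29th ACM-SIAM Symposium on Discrete Algorithms. 2018: 2703-2717.

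[17] Nesterov Y, Nemirovskii A. Interior-Point Polynomial Algorithms in Convex Programming. SIAM. 1994.

[18] Pauwels E. On the nature of Bregman functions. arXiv:2302.02689. 2023.

[19] Rockafellar RT. Convex Analysis. Princeton University Press. 1970.

[20] Solodov MV, Svaiter BF. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. Math. Oper. Res. 2000; 25: 214-230.

[21] Ye M, He Y. A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. 2015; 60: 141-150.
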